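# Inducing Constraint-based Grammars by Category: A Short Proof of a Corrected lwfg Induction Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a *lexicalized well-founded grammar (lwfg)* covering a given sublanguage can be learned from its representative examples. We use three assumptions on which the original proof also relies: the sublanguage is unambiguous, the examples come in bottom-up order, and the parser recovers the chunks and the constraint of an annotated example. The original theorem of Muresan, Muresan, and Klavans is false for their algorithm as printed, as a language of four sentences shows. We prove its full conclusion for a simplified algorithm that names every nonterminal by its category. Negative examples can be excluded afterwards, at the cost of a larger grammar.

## Introduction

In this paper we revisit the *lwfg Induction Theorem*, Theorem 2 of (Muresan, Muresan, & Klavans 2004), henceforth MMK. It asserts that their algorithm, given the representative examples of an unambiguous sublanguage $E$, returns a lwfg that covers $E$. Their argument follows chains of nonterminals through three generalization heuristics, and its induction step is only sketched. That step cannot be completed: the algorithm can miss a rule that it needs (Proposition 2). We therefore do not prove the statement verbatim. We correct the algorithm, and keep the class of grammars and the conclusion.

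The correction also simplifies the proof. The original algorithm searches among nonterminals of the same category, but coverage does not require telling them apart. Once they are identified, there is nothing to search, and the proof has a single invariant: *the learned grammar is the part of the target seen so far, with categories in place of nonterminals*. We keep MMK's unambiguity assumption, and state as hypotheses the properties of the example order and of the parser that their proof uses. Their nonredundancy assumption is not needed, and none of their lemmas is invoked.

The closest work is the later theory of these grammars, which obtains uniqueness of the learned grammar from a complete lattice of hypotheses, under further assumptions (Muresan & Rambow 2007; Muresan 2012). We borrow from it the idea of letting the annotated category name the left-hand side of a rule. We need no lattice, and allow many target nonterminals per category, but we do not claim uniqueness. Our other ingredients are classical: reading rules off annotated examples (Charniak 1996), generalizing by merging nonterminals (Sakakibara 1992), and transporting derivations along a grammar homomorphism (see Rosenkrantz & Hunt 1985).

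We begin with the grammars and their representative examples. We then isolate the property of constraints that permits relabelling. After that come the algorithm and the theorem. We end with two runs worked by hand, the second of which is the counterexample.

## Theoretical Concepts

An *item* is a pair $x=(w,w')$ of a nonempty string and its semantic molecule. The molecule specifies a category, $cat(x)$. A grammar has a start symbol $S$ and finitely many rules of two kinds:

- *lexical rules* $A\Rightarrow x$, which form the lexicon;
- *phrasal rules* $A\Rightarrow B_1\dots B_n:\Phi$, where $n\ge 1$ and the constraint $\Phi$ is a relation on items.

We write $A\Rightarrow^* x$ if $A\Rightarrow x$ is a lexical rule, or if some phrasal rule as above has $B_j\Rightarrow^* x_j$ for all $j$ and $\Phi(x;x_1,\dots,x_n)$ holds. The set of items derived from $S$ is $L(G)$. The set of items having a derivation whose top rule is phrasal is $L_s(G)$.

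In the target grammar, the lexical rules are headed by *preterminals*, which head no other rules and differ from $S$. A *chain rule* is a rule $A\Rightarrow B$, with $B$ not a preterminal, that passes every item up unchanged.

**Definition 1.** A grammar is *well-founded* if its nonterminals have a partial order, with $S$ greatest, such that each nonterminal heads a rule whose right-hand nonterminals are all strictly smaller. It is a *lwfg* if, in addition, all items derived from a nonterminal $A$ have the same category $c(A)$.

**Lemma 1.** *Suppose that $S$ occurs on no right-hand side, and that every nonterminal derives a string when constraints are ignored. Then the grammar is well-founded.*

*Proof.* Put $S$ on top, and order the other nonterminals by the least height of a parse tree rooted at them. For each nonterminal, take the top rule of a tree of least height. □

Fix a target lwfg $G$ and a finite nonempty set $E\subseteq L(G)$. Let $E_s\subseteq L_s(G)$ be a finite sorted set containing every item produced by a phrasal rule in a derivation of a member of $E$. MMK take all derivable substrings of $E$. For $x\in E_s$, let $P_x$ be the set of phrasal rules that occur at the top of some derivation of $x$.

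**Definition 2.** The *representative examples* $E_R$ and their *associated grammar* $G_r$ are the output of Algorithm 1, which is MMK's Algorithm 3.

**Algorithm 1: Representative_Examples($E_s,G$)**

```
G_0 ← the lexicon of G;  i ← 0;  U ← E_s
while U ≠ ∅ do
    i ← i + 1
    e_i ← the first element of U
    G_i ← G_(i-1) ∪ P_(e_i)
    U ← U − {e_i} − L_s(G_i)
return E_R = (e_1, ..., e_i) and G_r = G_i
```

**Grammar Induction Problem.** *Given the annotated examples $E_R$, the lexicon, the ontology and the sentence category $s=c(S)$, find a lwfg $G'_r$ with $E\subseteq L(G'_r)\cap L(G_r)$.*

**Assumption 1 (unambiguity).** For each $x\in E_s$, exactly one rule in $P_x$ is not a chain rule, and it builds $x$ from exactly one tuple of items. We call these the *minimal rule* and the *children* of $x$. This is MMK's Assumption 2.

**Assumption 2 (bottom-up order).** The children of $e_i$ are derivable in $G_{i-1}$.

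MMK rely on their sorting and their richness assumption for this property. Their proof uses it when it treats the right-hand side of the next rule as already learned. We allow any order that has the property.

**Lemma 2.** *Under Assumption 1, $E\subseteq L(G_r)$.*

*Proof.* Let $x\in E_s$. The set $P_x$ consists of the minimal rule of $x$ and the rules of all chains leading down to the left-hand side of that rule. Hence the minimal rule determines $P_x$.

Algorithm 1 either selects $x$ or discards it as a member of some $L_s(G_i)$. In both cases its minimal rule lies in some $P_{e_j}$. Not being a chain rule, it is also the minimal rule of $e_j$, so $P_x=P_{e_j}\subseteq G_r$. Thus $G_r$ contains every rule used in deriving a member of $E$. □

The same argument gives $P_x\subseteq G_{i-1}$ whenever $x$ precedes $e_i$. So Assumption 2 holds, in particular, if $E_s$ lists each item after its phrasal constituents.

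## Constraint-Based Grammar

### Semantic Molecule

A molecule $h\bowtie b$ has a head $h$, which is a flat feature structure containing the category $h.cat$, and a body $b$, which is a logical form. The constraint $\Phi$ of a rule concatenates the strings and conjoins the bodies. It also imposes equations $\Phi_{comp}$ on the heads and an ontological test $\Phi_{onto}$ on the body. We include the equation $h.cat=c(A)$ in every non-chain phrasal rule for $A$, which changes no derivation.

### Grammar Rules

Constraints inspect items and never the names of nonterminals. This allows us to rename. Let $c(G_i)$ be obtained from $G_i$ by deleting the chain rules and replacing every nonterminal by its category. The constraints stay as they are.

**Lemma 3.** *If $A\Rightarrow^* x$ in $G_i$, then $c(A)\Rightarrow^* x$ in $c(G_i)$. Moreover, $L_s(G_i)\subseteq L_s(c(G_i))$.*

*Proof.* Relabel each node of the derivation by its category. The two ends of a chain step carry the same item, hence the same label, so the step can be contracted. Every other step keeps its items and therefore satisfies its constraint. Chains do not end at preterminals, so a derivation with a phrasal top rule still has one. □

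During learning, a chart parser analyzes the chunks of an annotated example with the current grammar. The constraint is then obtained from the molecules of the example and of its chunks.

**Assumption 3 (parser).** If the current grammar $H$ derives the children of $e\in E_R$, then Robust_Parse$(H,e)$ returns these children and the constraint of the minimal rule of $e$.

The subroutine reveals no nonterminal of $G$. MMK take the annotated examples to be disambiguated, and their proof uses this behavior when it forms the most specific rule. Muresan (2010) states explicitly that lwfg learnability presupposes learnable constraints, and studies that problem separately.

## Induction Algorithm

The original algorithm, Constraint_Grammar_Induction, treats each example $e$ in two steps. It first forms a rule $A_e\Rightarrow B_1\dots B_n$, where $A_e$ is a new nonterminal of category $cat(e)$ and each $B_j$ is an existing nonterminal deriving the $j$th chunk. It then adds one of the following candidates, which is never revised:

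- **h1:** the rule itself;
- **h2:** the rule with $A_e$ replaced by an earlier nonterminal of the same category;
- **h3:** the pair $A_e\Rightarrow B_j$ and $A_e\Rightarrow B_1\dots B_{j-1}A_eB_{j+1}\dots B_n$, where $c(B_j)=cat(e)$.

Candidates that cover a negative example are rejected. Among the rest, one covering the most positive examples is taken, and ties favor a single non-recursive rule.

Algorithm 2 tags the lexicon by categories, and always takes h2 if the category is already present and h1 otherwise. By the relabelling in Lemma 3, no other candidate would derive more items. In effect, ties now go to the most general candidate. Negative examples are deferred to Proposition 1.

**Algorithm 2: Category_Grammar_Induction($E_R$, lexicon, $s$)**

```
H ← { cat(x) ⇒ x : x is an item of the lexicon }
foreach e ∈ E_R, in order, do
    (x_1, ..., x_n; Φ) ← Robust_Parse(H, e)
    H ← H ∪ { cat(e) ⇒ cat(x_1) ... cat(x_n) : Φ }
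return G'_r = H ∪ { S' ⇒ s }
```

Here $S'$ is a new start symbol, whose rule passes items up unchanged. The algorithm calls the parser once per representative example and scores no hypotheses.

**Theorem 1 (The Corrected lwfg Induction Theorem).** *Let $G$ be a lwfg, let $E\subseteq L(G)$ be finite and nonempty, and let $E_R$ and $G_r$ be computed by Algorithm 1. Under Assumptions 1–3, Algorithm 2 returns a lwfg $G'_r$ such that*

$$E\subseteq L(G'_r)\cap L(G_r).$$

*Moreover, $L(G_r)\subseteq L(G'_r)$ and $L_s(G_r)\subseteq L_s(G'_r)$, and $G'_r$ has at most $|E_R|+1$ phrasal rules.*

*Proof.* We show that $H=c(G_i)$ after $i$ examples. This holds for $i=0$. Suppose that $H=c(G_{i-1})$. By Assumption 2 and Lemma 3, $H$ derives the children of $e_i$. By Assumption 3, the rule added is then the minimal rule of $e_i$ with categories in place of nonterminals. All other rules of $P_{e_i}$ are chain rules, so now $H=c(G_i)$.

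At the end $H=c(G_r)$. Lemmas 2 and 3 give $E\subseteq L(G_r)\subseteq L(G'_r)$ and $L_s(G_r)\subseteq L_s(G'_r)$.

Every nonterminal of $G'_r$ derives a lexical item, a representative example or a member of $E$, so Lemma 1 gives well-foundedness. The equations on $h.cat$ ensure that a nonterminal $k$ derives only items of category $k$, and $S'$ only items of category $s$. Finally, each example adds at most one rule. □

If distinct target nonterminals have distinct categories, $c(G_r)$ is just $G_r$ renamed, apart from vacuous rules $A\Rightarrow A$. In general it can derive more. The original theorem likewise asserts only coverage, but its algorithm is also meant to respect negative examples. We obtain this guarantee from the product construction of Bar-Hillel, Perles, and Shamir (1961).

**Proposition 1.** *In the setting of Theorem 1, let $E^-$ be a finite set of strings, none of which is the string of an item in $L_s(G_r)$. Let $F$ be the set of their nonempty substrings. From $G'_r$ and $E^-$ one can construct a lwfg $G''_r$ that satisfies all the inclusions stated for $G'_r$, and such that no item of $L_s(G''_r)$ has its string in $E^-$. A rule with $n$ right-hand symbols is replaced by at most $(|F|+1)^n$ rules.*

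*Proof.* Put $[w]=w$ if $w\in F$, and $[w]=*$ otherwise. Since $F$ is closed under nonempty substrings, the values $q_j=[w_j]$ determine $[w_1\dots w_n]$. Denote this value by $q_1\cdots q_n$.

Replace each lexical rule $k\Rightarrow(w,w')$ by $k^{[w]}\Rightarrow(w,w')$. Replace each phrasal rule $k\Rightarrow k_1\dots k_n:\Phi$ by all its copies

$$k^{q}\Rightarrow k_1^{q_1}\dots k_n^{q_n}:\Phi\qquad\text{with } q=q_1\cdots q_n\notin E^-.$$

By induction, $k^q$ derives only items $(w,w')$ of category $k$ with $[w]=q$. So no phrasal rule produces a negative string.

No phrasal node of a derivation in $G_r$ carries a negative string. Its image in $G'_r$ therefore remains a derivation when each node receives the superscript $[w]$ of its string.

Identify all copies of $S'$. Delete the nonterminals that derive no string even when constraints are ignored, together with the rules that mention them. Lemma 1 applies to the result. □

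## Experiments

Both experiments are runs by hand. The first uses the seven examples of MMK, with each part of speech as a category of its own.

| Example | Rule added by Algorithm 2 |
|---|---|
| smart | $a\Rightarrow adj$ |
| student | $n\Rightarrow noun$ |
| solved | $v\Rightarrow tv$ |
| smart student | $n\Rightarrow a\ n$ |
| the quiz | $n\Rightarrow det\ n$ |
| who solved the quiz | $rc\Rightarrow rpro\ v\ n$ |
| the student who solved the quiz | $n\Rightarrow n\ rc$ |

The result is their target grammar with its two nominal nonterminals identified.

The second experiment shows why a correction is needed. Let $G$ have the rules

$$N_1\Rightarrow Count\mid Mass,\qquad N_2\Rightarrow N_1\mid Det\ N_1,\qquad S\Rightarrow N_2\ Iv.$$

The preterminals $Count$, $Mass$, $Det$ and $Iv$ derive *trains*, *traffic*, *the* and *stopped*, respectively, and each has its own category. Let $c(N_1)=c(N_2)=n$ and $c(S)=cl$. Every head consists of a category and one index, every rule equates the indices, and the ontology accepts every body. Take $E=L(G)$, which has four sentences.

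All three assumptions of MMK hold. No two nonterminals are equivalent, nor are two rules for the same nonterminal. The grammar is unambiguous. The sample is the whole language and uses every rule, and all rules are ordered and non-recursive.

MMK's sort lists the $N_1$ phrases, then the remaining $N_2$ phrases, then the sentences, shorter ones first. Up to the choice of nouns,

$$E_R=(\textit{trains},\ \textit{traffic},\ \textit{the trains},\ \textit{trains stopped}),$$

and $G_r=G$. Our Assumptions 1 and 2 hold as well, and we grant the learner the correct chunks and constraints.

**Proposition 2.** *On this input, Constraint_Grammar_Induction fails to cover $E$ in each of the following cases:*

*(a) the only negative example is "the the trains", however candidates are scored and ties are broken;*

*(b) there are no negative examples, a candidate is scored by the number of positive examples that the extended grammar derives, and ties are broken as MMK prescribe.*

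*Proof.* The fourth example is the only one of category $cl$, so it yields a single rule $A_4\Rightarrow X\ Iv$. Suppose that $E$ is covered. Then $X$ derives all four noun phrases.

Only the third example introduces $Det$, so in its initial rule $A_3\Rightarrow Det\ Y$ the nonterminal $Y$ must derive both nouns. The first two examples therefore gave $Y\Rightarrow Count$ and $Y\Rightarrow Mass$. The candidates for the third are

$$\text{h1: } A_3\Rightarrow Det\ Y;\qquad \text{h2: } Y\Rightarrow Det\ Y;\qquad \text{h3: } A_3\Rightarrow Y,\ \ A_3\Rightarrow Det\ A_3.$$

In case (a), h2 and h3 both derive the negative example, because the noun phrases *trains* and *the trains* have identical heads. In case (b), all three candidates add the same two positive examples, and h1 is the only one without recursion. So h1 is chosen in both cases.

But then $Y$ derives only the bare nouns, and $A_3$ only the phrases with *the*. No nonterminal derives all four noun phrases, a contradiction. □

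The missing rule is $N_2\Rightarrow N_1$. The original proof acquires chain rules through h3, when the first minimal rule of a nonterminal is recursive. Here that rule is not recursive.

On the same input, Algorithm 2 learns $n\Rightarrow count\mid mass\mid det\ n$ and $cl\Rightarrow n\ iv$, which cover $E$. Proposition 1 then removes *the the trains*.

## Conclusion and Future Work

We have shown that the lwfg Induction Theorem fails for its original algorithm, and that its conclusion holds once nonterminals are named by their categories (Theorem 1). Given an unambiguous sample, a bottom-up order and a parser that recovers chunks and constraints, the proof amounts to relabelling derivations. Our treatment of negative examples is polynomial in size for bounded rule length, but it gives up the bound of one rule per representative example. It would be useful to know for which targets an efficient learner can respect negative examples and keep that bound.
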